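# How Non-linear Must a Robust Loss Be? Sharp Limits for Generalized Bayesian Inference with Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a fraction $\varepsilon$ of the data is contaminated, the Total Variation Distance (TVD) still locates a regression model to within $O(\varepsilon)$. The losses used in practice are simpler: they average a function of one observation, of a pair, or of a mini-batch. We determine how robust such losses can be in probit or logistic regression with $d$ coefficients, an offset and an unknown covariate distribution. First, we show that no bounded loss of at most $d$ observations improves on the Brier score, whose worst-case error is $\sqrt{\varepsilon/(1-\varepsilon)}$. This is exact when $(1-\varepsilon)/\varepsilon$ is a perfect square, and asymptotically exact otherwise. Secondly, for batches of size $m=d+1,d+3,\dots$ the optimal error is $\varepsilon^{m/(m+d-1)}$, up to absolute constants. Lastly, we deduce that for $d\ge2$, matching the TVD takes batches of size $\Theta(d\log(1/\varepsilon))$.

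## 1 INTRODUCTION

Generalized Bayesian inference guards against misspecification by replacing the log likelihood with a robust loss (Bissiri et al., 2016; Jewson et al., 2018). Popular choices average over single observations, as the $\beta$-divergence does (Ghosh and Basu, 2016). Others average over pairs, as kernel discrepancies do (Chérief-Abdellatif and Alquier, 2020; Matsubara et al., 2022; Alquier and Gerber, 2024).

For discrete outcomes, Knoblauch and Vomfell (2020) proposed the TVD, because contamination of size $\varepsilon$ moves it by only $O(\varepsilon)$. They identified its non-linearity in the data distribution as its main drawback. With continuous covariates, however, their plug-in estimator reduces to an average over single observations. This raises the question we answer here: how much non-linearity does the robustness of the TVD require?

Both extremes have been studied. Procedures that take a supremum over tests have strong guarantees (Yatracos, 1985; Baraud, 2021; Baraud and Chen, 2020), and there is recent work on making Bayesian versions computable (Khribch and Alquier, 2026). The closest negative results come from classical robust statistics. Locally linear estimators lose a dimension-dependent factor (He and Simpson, 1993), and residual-admissible estimators in linear regression have bias of order at least $\sqrt\varepsilon$ (Yohai and Zamar, 1993, 1997). Losses of several observations were studied by Casalaina-Martin et al. (2017) for exact elicitation. We know of no earlier robustness bound that covers all losses of a given batch size.

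Table 1 shows the basic obstruction.

| Observations | 9 | 9 | 9 | 9 | 9 | 9 | *3* | *3* |
|---|---|---|---|---|---|---|---|---|
| Successes | 0 | 3 | 3 | 6 | 6 | 9 | *3* | *0* |
| True model predicts | 0 | 1/3 | 1/3 | 2/3 | 2/3 | 1 | *0* | *1* |
| Rival predicts | 1/3 | 0 | 2/3 | 1/3 | 1 | 2/3 | *1* | *0* |

**Table 1:** A tenth of the data is contaminated (italics), and the rival is wrong by $1/3$ on every clean observation. Yet the joint distribution of prediction and outcome is the same for both models.

Our contributions are as follows.

1. We show that the Brier score is minimax among bounded losses of at most $d$ observations (Theorem 1). For two broad classes of losses, a barrier of order $\sqrt\varepsilon$ also holds for approximate global minimizers (Proposition 2).
2. We show that the barrier ends at exactly $d+1$ observations, and find the optimal rate for $m=d+1,d+3,\dots$ (Theorem 2).
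3. We conclude that for $d\geq 2$, no fixed batch size achieves error $O(\varepsilon)$, and we identify the batch size that does (Corollary 1).

Section 2 defines the problem. Section 3 treats small batches and Section 4 large ones. We sketch the arguments in the text and give full proofs in the Appendix.

## 2 LOSSES & INFERENCE

### 2.1 Model and contamination

An observation is $z=(o,x,y)\in\mathcal Z=\mathbb R\times\mathbb R^d\times\{0,1\}$, where $o$ is an offset. The model assigns to $y=1$ the probability
$$f_\theta(o,x)=F(o+\theta\cdot x),\qquad\theta\in\mathbb R^d,$$
where $F:\mathbb R\to(0,1)$ is a continuous increasing bijection.

Fix $\varepsilon\in(0,1/2]$. An *instance* consists of a true parameter $\theta_0$, a distribution $p^x$ of $(o,x)$, and a data distribution
$$c=(1-\varepsilon)p_{\theta_0}+\varepsilon q .$$
Here $p_{\theta_0}$ is the model with covariate distribution $p^x$, and $q$ is arbitrary. The error of $\theta$ is
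$$\mathrm{TVD}(\theta,\theta_0)=\int|f_\theta-f_{\theta_0}|\,dp^x .$$

### 2.2 The order of a loss

A loss has *order $m$* if
$$L(\theta,c)=\int\ell_\theta(z_1,\dots,z_m)\,dc^{\otimes m}$$
for a bounded, jointly measurable kernel $\ell$, which we take to be symmetric. Equivalently, $L$ has a bounded unbiased estimator based on $m$ observations (compare Halmos, 1946). The kernel may depend on $\varepsilon$, and it may use $\theta$ and the covariates in any way. We call $L$ *trivial* if, for each tuple, $\theta\mapsto\ell_\theta(z_1,\dots,z_m)$ is constant almost everywhere.

The $\beta$-divergence losses have order one. They include the Brier score $\mathbb E_c(y-f_\theta)^2$. Squared Maximum Mean Discrepancies with bounded kernels have order two. Averaging any bounded criterion over mini-batches of size $m$ gives order $m$. When all covariate values are distinct, the plug-in TVD equals $n^{-1}\sum_i|y_i-f_\theta(o_i,x_i)|$, so it estimates a loss of order one.

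We also consider *prediction-based* losses, which are arbitrary functions of the joint law of $(f_\theta,y)$ under $c$. Examples are the log likelihood, trimmed likelihoods and calibration errors.

### 2.3 Bayesian inference

We measure robustness by the *radius*
$$\rho(L)=\lim_{\gamma\downarrow0}\ \sup\big\{\mathrm{TVD}(\theta,\theta_0):L(\theta,c)\le L(\theta_0,c)+\gamma\big\},$$
where the supremum is over all $\theta$ and all instances. Write $\rho_m$ for the infimum of $\rho(L)$ over losses of order $m$. We say that $L$ is *misled at distance $\delta$* if, in some instance, a parameter with $\mathrm{TVD}(\theta,\theta_0)\ge\delta$ has strictly smaller loss than $\theta_0$.

The TVD loss $\mathbb E_c|c(1\mid o,x)-f_\theta|$ is at most $\varepsilon$ at $\theta_0$, and at least $(1-\varepsilon)\mathrm{TVD}(\theta,\theta_0)-\varepsilon$ at $\theta$. Its radius is therefore at most $2\varepsilon/(1-\varepsilon)$. This is our benchmark.

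These notions describe what a loss guarantees across priors. Let $L_n$ be the U-statistic with kernel $\ell$ on $n$ i.i.d. draws from $c$. Let $\pi_n(d\theta)\propto e^{-\lambda_nL_n(\theta)}\pi(d\theta)$, where $\lambda_n\to\infty$ and $\lambda_n/n\to0$.

**Proposition 1.** *Suppose that $\delta>\rho(L)$, and that $\pi\{\theta:L(\theta,c)<L(\theta_0,c)+\gamma\}>0$ for every $\gamma>0$. Then $\pi_n\{\mathrm{TVD}(\theta,\theta_0)\ge\delta\}\to0$ in probability. If instead $L$ is misled at distance $\delta$, this posterior mass tends to one for some instance and some prior with $\pi\{\theta_0\}=1/2$.*

Our upper bounds also hold for the model without an offset. The lower bounds on the radius transfer to that model with $d-1$ in place of $d$, by fixing one coefficient at one.

## 3 THE SQUARE-ROOT BARRIER

### 3.1 The Brier score is minimax

**Theorem 1.** *Let $K=\lceil\sqrt{(1-\varepsilon)/\varepsilon}\,\rceil$. For every $1\le m\le d$,*
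$$\frac1K\ \le\ \rho_m\ \le\ \sqrt{\frac{\varepsilon}{1-\varepsilon}} .$$
*The Brier score achieves the upper bound. The lower bound also holds for every prediction-based loss. If $m\le d-1$, every non-trivial loss of order $m$ is misled at every distance below $1/K$.*

*Proof sketch.* Table 1 extends to a grid of $K+1$ probabilities, with contamination $1/(K^2+1)$. This defeats prediction-based losses. A general loss could break the tie by learning from the covariates what the rival predicts. We prevent this by placing the covariates very close to the hyperplane orthogonal to the difference of the two parameters. As in linear secret sharing (Shamir, 1979), a small batch then reveals almost nothing about the rival's predictions. ∎

With $\varepsilon=1/101$, for example, the smallest possible radius is exactly $0.1$, while the TVD has radius at most $0.02$.

### 3.2 Global minimizers

A loss could rank a distant rival above the truth and still have its minimum near the truth. For two broad classes of losses, such a minimum cannot be uniformly well separated.

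**Proposition 2.** *Let $d\ge2$, and let $F$ be twice continuously differentiable with $F'>0$. Suppose that $L$ is either prediction-based and bounded below, or a weakly continuous function of the law of $(o,x,f_\theta,y)$ on $\mathbb R^{d+1}\times[0,1]\times\{0,1\}$. Then for every $\gamma>0$ there are an instance and a parameter $\theta$ with*
$$L(\theta,c)\le\inf_{\vartheta\in\mathbb R^d}L(\vartheta,c)+\gamma,\qquad\mathrm{TVD}(\theta,\theta_0)\ge a_F\sqrt\varepsilon,$$
*where $a_F>0$ depends only on $F$.*

*Proof sketch.* We construct a family of contaminations with a closure property. Any law of $(f_\theta,y)$ produced near the truth under one member is produced far from the truth under another. We then apply this to a law with almost minimal loss. ∎

## 4 WHAT DO LARGER BATCHES ACHIEVE?

### 4.1 The optimal rate

**Theorem 2.** *There are absolute constants $a,C>0$ such that the following holds. For every $m\ge d$,*
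$$\rho_m\ge a\,\varepsilon^{m/(m+d-1)},$$
*and every non-trivial loss of order $m$ is misled at this distance. For $m=d+1,d+3,\dots$,*
$$\rho_m\le C\,\varepsilon^{m/(m+d-1)} .$$

Since $\rho_m$ is non-increasing in $m$, the remaining orders satisfy the upper bound for $m-1$.

*Proof sketch for the lower bound.* We confine a tie with steps of size about $1/K$ to a subpopulation of mass $\mu\asymp\varepsilon K^2$. The rival then has error of order $\varepsilon K$. The covariates of this subpopulation have widely separated magnitudes, and exceed those of the other clean observations. In any batch, the rival's predictions at its $d-1$ largest members are hidden.

Evidence against the rival is consequently damped by a factor $\mu^{d-1}$. Relative to what contamination can achieve, each of the other $m-d+1$ observations amplifies it by at most $O(K)$. The loss is misled when $\mu^{d-1}K^{m-d+1}$ is small enough. Solving for $K$ gives the exponent. ∎

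### 4.2 An optimal loss

Put $k=d-1$. From $x_1,\dots,x_k$ we build a family $\mathcal T(x_1,\dots,x_k)$ of $2d\cdot3^k$ tests. Choose $\sigma\in\{-1,0,1\}^k$ and a signed coordinate vector $e$. Let $w(s)$ be the Euclidean projection of $se$ onto
$$\{w:\sigma_i\,w\cdot x_i=1\text{ whenever }\sigma_i\ne0\}.$$
As $w(s)$ is affine in $s$, the limit $T(x)=\lim_{s\to\infty}\operatorname{sign}(w(s)\cdot x)$ exists. If the set is empty, put $T=0$.

For even $m-k\ge2$, define
$$L(\theta,c)=\frac{\mathbb E_c(y-f_\theta)^2}{\varepsilon}+\mathbb E_{x_1,\dots,x_k\sim c}\ \frac1{2d\cdot 3^k}\sum_{T\in\mathcal T(x_1,\dots,x_k)}\left(\frac{\mathbb E_c[(y-f_\theta)T(x)]}{\varepsilon}\right)^{m-k}.\tag{1}$$
This loss has order $m$: it uses $k$ observations to propose a test and $m-k$ to evaluate it. Replacing a supremum by a high moment is a familiar way to approximate a norm (Barvinok, 2003). The Brier term ensures that a competitive rival errs on a large set, so that a useful test is proposed often enough. The loss (1) attains the upper bound of Theorem 2.

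### 4.3 Matching the TVD

**Corollary 1.** *Let $d\ge2$ and fix $\kappa\ge3C$. For all $\varepsilon$ below a threshold depending only on $\kappa$, the least $m$ with $\rho_m\le\kappa\varepsilon$ is $\Theta(d\log(1/\varepsilon))$. The implied constants depend only on $\kappa$.*

## 5 CONCLUSION

The robustness of the TVD depends on its non-linearity. With unknown covariates, a loss must examine $d+1$ observations jointly to improve on the rate of the Brier score. It must examine about $d\log(1/\varepsilon)$ of them to match the TVD.

Our lower bounds for losses that inspect the covariates use ill-conditioned designs. They do not cover known designs, or procedures that first whiten the covariates using the whole sample. Proposition 2 is our only lower bound for global minimizers. The loss (1) requires a bound on $\varepsilon$ and has exponentially many terms in $d$. The exact exponent for $m=d+2,d+4,\dots$ remains open.

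## A Proofs

Throughout, $k=d-1$.

### A.1 Common tools

**Polarization.** For a symmetric $m$-linear form $\Psi$, write $\Psi(P)=\Psi(P,\dots,P)$. Inclusion–exclusion gives, for any $M$,
$$m!\,\Psi(P_1,\dots,P_m)=\sum_{S\subseteq[m]}(-1)^{m-|S|}\,\Psi\Big(M+\sum_{i\in S}P_i\Big).\tag{2}$$
Suppose that $|\Psi(P)|\le N$ on a convex set $\mathcal C$. Taking $M=0$ shows that
$$|\Psi(P_1,\dots,P_m)|\le\frac{2^mm^m}{m!}N\le(2e)^mN\qquad\text{for }P_1,\dots,P_m\in\mathcal C.\tag{3}$$

Unless stated otherwise, $\theta$ and $\theta'$ are independent $N(0,I_d)$ vectors. Let $D$ be the $m$-linear form with kernel $\ell_{\theta'}-\ell_\theta$, so that $D(c)=L(\theta',c)-L(\theta,c)$.

**Lemma 1.** *Let $w>0$, and let $M_R$ be finite measures depending on $(\theta,\theta')$. Suppose that $\mathbb E|D(M_R+w\sum_{i\in S}\delta_{z_i})|\to0$ as $R\to\infty$, for all $z_1,\dots,z_m$ and all $S\subseteq[m]$. Then $L$ is trivial. Moreover, every trivial loss has radius one.*

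*Proof.* By (2), $\mathbb E|\ell_{\theta'}(z_1,\dots,z_m)-\ell_\theta(z_1,\dots,z_m)|=0$, which is the first claim. For the second, take uncontaminated data with a single covariate value $x\ne0$. Only finitely many tuples occur, so all parameters outside one null set have the same loss. Among them are parameters with predictions arbitrarily close to $0$ and to $1$. ∎

**Embedding.** Write $h=\theta'-\theta=(h_1,\bar h)$ with $\bar h\in\mathbb R^k$, and let $R>1$. Given a *height* $r\ge0$, indices $t,t'\in\mathbb R$ and an outcome $y$, draw $g\sim N(0,I_k)$ and form the observation $(o,x,y)$ with
$$x=\Big(\frac{t'-t-R^r\,\bar h\cdot g}{h_1},\ R^rg\Big),\qquad o=t-\theta\cdot x.\tag{4}$$
Then $h\cdot x=t'-t$, so $f_\theta=F(t)$ and $f_{\theta'}=F(t')$. The observation is unchanged if $(\theta,t)$ and $(\theta',t')$ are exchanged.

**Lemma 2.** *Embed at most $m$ points, using independent vectors $g_i$. Suppose that the first $j\le k$ have heights at least $r^\ast>0$. Suppose that every other point has height at most $r^\ast-\zeta$, where $\zeta>0$, and that its index $t'$ includes an independent perturbation uniform on $[-\eta,\eta]$.*

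*Then changing $t'_1,\dots,t'_j$ by bounded amounts changes the joint law of $\theta$ and the observations by $o(1)$ in total variation as $R\to\infty$. This is uniform in the indices, outcomes and admissible heights. The same holds with $(\theta,t')$ replaced by $(\theta',t)$.*

*Proof.* Condition on $\theta$, $h_1$ and all $g_i,t_i,y_i$. The observations are then a fixed function of the numbers $t'_i-R^{r_i}\bar h\cdot g_i$, and $\bar h$ is Gaussian with identity covariance.

Let $\Delta_1,\dots,\Delta_j$ be the changes. Almost surely $g_1,\dots,g_j$ are linearly independent. Hence there is a vector $u$ with $R^{r_i}g_i\cdot u=\Delta_i$ for $i\le j$ and $|u|\le C(g)R^{-r^\ast}$, where $C(g)<\infty$.

Making the changes has the same effect as subtracting $u$ from $\bar h$ and subtracting $R^{r_i}g_i\cdot u$ from $t'_i$ for each $i>j$. In total variation, these shifts cost at most
$$C(g)\Big(R^{-r^\ast}+R^{-\zeta}\eta^{-1}\sum_{i>j}|g_i|\Big).$$
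Truncate this bound at one and apply dominated convergence. The last claim follows by symmetry. ∎

### A.2 Proposition 1

Put $L_0=L(\theta_0,c)$. Choose $\gamma>0$ such that $L>L_0+\gamma$ on $E=\{\theta:\mathrm{TVD}(\theta,\theta_0)\ge\delta\}$. For a kernel whose range has length $b$, Hoeffding (1963) gives
$$\mathbb Ee^{-\lambda(L_n-L)}\le\exp\{\lambda^2b^2/(8\lfloor n/m\rfloor)\}.$$
Hence $\mathbb E\int_Ee^{-\lambda_n(L_n-L_0)}d\pi\le e^{-\lambda_n(\gamma-o(1))}$.

Jensen's inequality on the set $\{L<L_0+\gamma/2\}$ gives $\int e^{-\lambda_n(L_n-L_0)}d\pi\ge e^{-\lambda_n(\gamma/2+o_P(1))}$. The first claim follows from Markov's inequality.

For the second claim, take the uniform prior on the truth and the misleading parameter, and use $L_n\to L$ at both points. ∎

### A.3 Theorem 1

**Upper bound.** In every instance,
$$\mathbb E_c(y-f_\theta)^2-\mathbb E_c(y-f_{\theta_0})^2\ge(1-\varepsilon)\int(f_\theta-f_{\theta_0})^2\,dp^x-\varepsilon.\tag{5}$$
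The Cauchy–Schwarz inequality gives the claim.

**The tie.** Fix $0<\delta<1/K$. Take points $p_0<\dots<p_K$ in $(0,1)$ with spacing $\delta$, and put $\alpha=1/(2K+2\delta)$. Define a law $B$ of $(p,p',y)$ as follows.

- Each of the $2K$ ordered pairs $(p,p')$ of adjacent points has mass $\alpha$, with $y\sim\mathrm{Bernoulli}(p)$.
- Each of the triples $(p_0,p_K,1)$ and $(p_K,p_0,0)$ has additional mass $\alpha\delta$.

The marginals of $p$ and $p'$ agree. The events $\{p=p_i,y=1\}$ and $\{p'=p_i,y=1\}$ also have equal mass. For interior $i$, for $i=0$ and for $i=K$, this amounts respectively to
$$2p_i=p_{i-1}+p_{i+1},\qquad p_0+\delta=p_1,\qquad p_K=p_{K-1}+\delta .$$
So $(p,y)$ and $(p',y)$ have the same law. Let $B^\ast$ be $B$ with $p$ and $p'$ exchanged.

Let $\Gamma B$ be the law obtained from (4) with $r=1$, $t=F^{-1}(p)$ and $t'=F^{-1}(p')$. The two additional triples have total mass $\delta/(K+\delta)<1/(K^2+1)\le\varepsilon$. Thus $\Gamma B$ is the data distribution of an instance with truth $\theta$, in which $\theta'$ has error $\delta$. For $\Gamma B^\ast$ the roles are reversed. A prediction-based loss takes equal values at $\theta$ and $\theta'$, so its radius is at least $\delta$.

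**Orders $m\le k$.** Suppose that $L$ is not misled at distance $\delta$. Take $w>0$ small enough that adding mass $mw$ and normalizing keeps the contamination below $\varepsilon$. For $Q=w\sum_{i\in S}\delta_{z_i}$, we then have
$$D(\Gamma B+Q)\ge0\ge D(\Gamma B^\ast+Q).$$
Expand both sides by multilinearity. Each term contains at most $k$ embedded points. By Lemma 2, the expected $\ell_\theta$ term depends on their law only through that of $(p,y)$, up to $o(1)$. Likewise, the expected $\ell_{\theta'}$ term depends only on the law of $(p',y)$.

Both laws are the same under $B$ and $B^\ast$. Hence $\mathbb E|D(\Gamma B+Q)|\to0$, and $L$ is trivial by Lemma 1.

**Order $m=d$.** Here we also randomize the scale of $h$. Let $\theta,\xi\sim N(0,I_d)$ and $\sigma\sim\mathrm{Uniform}[V,2V]$ be independent, and write $\xi=(\xi_1,\bar\xi)$. Put $h=e^{-\sigma}\xi$, $\theta'=\theta+h$ and $R=e^{3V}$.

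Embed $d$ draws from $B$ or $B^\ast$. Condition on these draws, on $\theta$, and on the $d\times k$ matrix $G$ with rows $g_i$. Write
$$(t'_i-t_i)_{i\le d}=Gu+\lambda\nu,$$
where $\nu$ is a unit normal to the range of $G$. The left side is a non-zero vector independent of $G$, so $\lambda\neq0$ almost surely. The first coordinates of $x_1,\dots,x_d$ form the vector
$$\big(e^\sigma\lambda\nu-RG(\bar\xi-e^\sigma u/R)\big)/\xi_1 .$$

Deleting the shift of $\bar\xi$ costs at most $e^{-V}|u|$ in total variation. After this, the symmetry $\xi\mapsto-\xi$ lets us replace $\lambda$ by $|\lambda|$. Shifting $\sigma$ then replaces $|\lambda|$ by one, at a cost of at most $|\log|\lambda||/V$. The resulting law does not involve the $t'_i$.

By dominated convergence, $\mathbb EL(\theta,\Gamma B)-\mathbb EL(\theta,\Gamma B^\ast)\to0$ as $V\to\infty$. The laws of $(\theta',h)$ and $(\theta,h)$ differ by at most $\mathbb E|h|\to0$, so the same argument applies to $\theta'$. Therefore $\mathbb ED(\Gamma B)-\mathbb ED(\Gamma B^\ast)\to0$.

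If $\rho(L)<\delta$, there would be a fixed $\gamma>0$ with $D(\Gamma B)\ge\gamma$ and $D(\Gamma B^\ast)\le-\gamma$, a contradiction. Letting $\delta\uparrow1/K$ completes the proof. ∎

### A.4 Proposition 2

Take $o=0$, $x=\tau(s,v,0,\dots,0)$ and $\theta=\tau^{-1}(\alpha,\beta,\dots)$, so that the index is $\alpha s+\beta v$. The truth is $(\alpha,\beta)=(1,0)$. In the clean data, $s$ has a fixed $C^2$ density $\varphi$ supported in $[-1,1]$, and $v$ is an independent random sign.

The error is non-decreasing along rays from $(1,0)$, and $F'$ is bounded away from zero on $[-2,2]$. So for some $a_1>0$ depending only on $F$,
$$\mathrm{TVD}(\theta,\theta_0)\ge a_1\min\{1,|\alpha-1|+|\beta|\}.$$
Let $\delta=a_2\sqrt\varepsilon\le1/2$, with $a_2$ chosen below, and let $\mathcal N=\{|\alpha-1|+|\beta|\le\delta/10\}$. It suffices to find an instance with an approximate minimizer outside $\mathcal N$.

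Let $\nu^0_{\alpha,\beta}$ be the clean law of the index and the outcome. With $\psi_y=\varphi F^y(1-F)^{1-y}$, its density is
$$\frac1{2\alpha}\Big\{\psi_y\Big(\frac{t-\beta}\alpha\Big)+\psi_y\Big(\frac{t+\beta}\alpha\Big)\Big\}.$$
For $(\alpha,\beta)\in\mathcal N$, the signed measure $\nu^0_{\alpha,\beta}-\nu^0_{\alpha,\delta}$ is supported in $|t|\le2$ and has $y$-marginal zero. By Taylor's theorem, its density is $O(\delta^2)$. Choose $a_2$ so that this density is at most $\varepsilon/24$ in absolute value.

Now let $\nu$ be any law on $[-10,10]\times\{0,1\}$ under which $y$ is a fair coin, and let $|\alpha-1|\le1/20$. Define a contamination $q(\nu,\alpha)$ by drawing $(t,y)\sim\nu$, drawing $s\sim\mathrm{Uniform}[-5,5]$ independently, and setting $v=(t-\alpha s)/\delta$. Let $\mathcal Q$ be the family of these contaminations.

Under $q(\nu,\alpha)$, the parameter $(\alpha,\delta)$ has index $t$. A parameter $(\tilde\alpha,\tilde\beta)\in\mathcal N$ has index $(\tilde\alpha-\lambda\alpha)s+\lambda t$, where $\lambda=\tilde\beta/\delta$. Here $|\lambda t|\le1$, and the coefficient of $s$ lies in $[0.84,1.16]$. So the joint law of this index and $y$ is supported in $|t|\le10$, and has density at least $1/24$ on $[-2,2]\times\{0,1\}$.

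Given $q\in\mathcal Q$ and $(\alpha,\beta)\in\mathcal N$, let $\nu^q_{\alpha,\beta}$ be this joint law. Then
$$\nu=\nu^q_{\alpha,\beta}+\frac{1-\varepsilon}{\varepsilon}\big(\nu^0_{\alpha,\beta}-\nu^0_{\alpha,\delta}\big)$$
is a probability law of the required kind. The law of $(f_\theta,y)$ at $(\alpha,\delta)$ with contamination $q(\nu,\alpha)$ equals its law at $(\alpha,\beta)$ with contamination $q$.

For a prediction-based loss, choose $(q,\alpha,\beta)$ within $\gamma/2$ of the infimum over $\mathcal Q\times\mathcal N$. With contamination $q(\nu,\alpha)$, the point $(\alpha,\delta)\notin\mathcal N$ has loss at most $\inf_{\mathcal N}L+\gamma/2$. So some $\gamma$-minimizer lies outside $\mathcal N$.

For a weakly continuous loss, note that $(s,v)$ is bounded uniformly over $\mathcal Q$. The laws on a compact set form a weakly compact set. Hence, as $\tau\to0$, the loss converges uniformly to the bounded prediction-based loss obtained by setting $x=0$ in its argument. Take $\tau$ small. ∎

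### A.5 Theorem 2: lower bound

By Lemma 1, we may assume that $L$ is non-trivial. Put
$$K=\Big\lfloor\tfrac1{600}\,\varepsilon^{-k/(m+k)}\Big\rfloor .$$
We show that $L$ is always misled at distance $\varepsilon/6$, and that it is misled at distance $\varepsilon K/1152$ if $K\ge2304$. Together these give the claim with $a=10^{-7}$.

**Step 0: distance $\varepsilon/6$.** Fix $\theta\ne\theta'$ and a tuple on which $\ell_\theta$ and $\ell_{\theta'}$ differ. Let $M$ put mass $1-\varepsilon/2$ at $(o,x)=0$, with $y\sim\mathrm{Bernoulli}(F(0))$. Let it put mass $\varepsilon/2$, with $y$ a fair coin, at a covariate value where the two predictions are $1/4$ and $3/4$.

Two thirds of the latter mass can be counted as clean for either parameter. So after normalization, each $M+\frac\varepsilon{2m}\sum_{i\in S}\delta_{z_i}$ admits either parameter as the truth, with the other at distance at least $\varepsilon/6$. By (2), $D$ is non-zero on one of these measures. Declare the parameter with the larger loss to be the truth.

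From now on $K\ge2304$, and $\theta,\theta'$ are again independent Gaussians. Put
$$\varepsilon_0=\varepsilon/12,\qquad\mu=\varepsilon_0K^2,\qquad b=\varepsilon_0K .$$
Since $m\ge k$, we have $b\le\mu\le1/12$. Suppose, for a contradiction, that $L$ is not misled at distance $\varepsilon K/1152$.

**Step 1: a family of instances.** A *mark* is a tuple $(r,p,p',y)\in[0,\infty)\times[\frac13,\frac23]^2\times\{0,1\}$. We consider measures on the disjoint union of the set of marks and $\mathcal Z$.

Define a Markov kernel $\Gamma$ that leaves $\mathcal Z$ fixed and embeds each mark by (4), using
$$t=F^{-1}(p)+U,\qquad t'=F^{-1}(p')+U' .$$
Here $U,U'$ are independent and uniform on $[-\eta,\eta]$. We fix $\eta$ small enough that they change the predictions by at most $\varepsilon_0$. All predictions at embedded marks then lie in $[\frac14,\frac34]$.

Measure the misfit of $p$ by
$$\mathrm{mis}(P)=P(\mathcal Z)+\sup_{|\phi|\le1}\int_{\text{marks}}\phi(r,p,p')(y-p)\,dP .$$
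Define $\mathrm{mis}'(P)$ in the same way, with $y-p'$. Both functionals are convex.

*Claim.* If $P$ is a probability measure with $\mathrm{mis}(P)\le2\varepsilon_0$, then $\Gamma P$ is the data distribution of an instance with truth $\theta$, in which
$$\mathrm{TVD}(\theta',\theta)\ge\int_{\text{marks}}|p-p'|\,dP-2\varepsilon.\tag{6}$$
The same holds with $\mathrm{mis}'$ and truth $\theta'$.

To see this, let $c_1$ be the image of the marks, and let $\varpi(o,x)$ be its conditional success probability. Given $(r,p,p')$, the covariates are independent of $y$. Hence
$$\int|\varpi-f_\theta|\,dc_1\le\mathrm{mis}(P)-P(\mathcal Z)+\varepsilon_0 .$$
Weight the covariate marginal of $c_1$ by $(1-4|\varpi-f_\theta|)_+$, and attach outcomes drawn from $f_\theta$. Since $f_\theta\in[\frac14,\frac34]$, the resulting measure is at most $c_1$. Its mass is at least $1-12\varepsilon_0=1-\varepsilon$, so its normalization can serve as the clean distribution. The discarded mass is at most $\varepsilon$, and the perturbations cost at most $2\varepsilon_0$. This gives (6).

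For integers $H\ge0$, let $\mathcal C_H$ be the convex set of probability measures whose marks have heights at most $H$ and which satisfy $\mathrm{mis},\mathrm{mis}'\le\varepsilon_0$. Define
$$\Psi_R(P_1,\dots,P_m)=\mathbb E\,D(\Gamma P_1,\dots,\Gamma P_m),\qquad N_H=\limsup_{R\to\infty}\sup_{P\in\mathcal C_H}|\Psi_R(P)| .$$
Note that $N_H\le2\sup|\ell|$ for all $H$.

**Step 2: a calibrated tie.** We use the fact that a bounded martingale can have variation of order $\sqrt T$ in $T$ steps (Mertens and Zamir, 1977). Let $T=K^2$. Let $X_0=\frac12,X_1,\dots,X_T$ be a symmetric random walk with steps $\pm1/(6K)$, absorbed at $\frac13$ and $\frac23$. Draw $y\sim\mathrm{Bernoulli}(X_T)$, and independently draw $J$ uniformly from $\{0,\dots,T\}$. With the convention $X_{-1}=X_T$, define three laws of $(p,p',y)$:
$$B\sim(X_J,X_{J-1},y),\qquad B^\ast\sim(X_{J-1},X_J,y),\qquad A\sim(X_J,X_J,y).$$
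Under all three, both $(p,y)$ and $(p',y)$ have the law of $(X_J,y)$.

Attach any independent height. Since $\mathbb E[y\mid X_0,\dots,X_j]=X_j$, separating the event $J=0$ gives
$$\mathrm{mis}(A)=\mathrm{mis}'(A)=0,\qquad\mathrm{mis}(B)\le\frac1{K^2},\qquad\mathrm{mis}'(B)\le\frac1{6K}+\frac1{K^2}\le\frac1K .\tag{7}$$

Let $\tau$ be the number of non-zero steps. Then $\mathbb E\tau=36K^2\,\mathbb E(X_T-\frac12)^2\ge K^2\,\mathbb P(\text{absorbed})$. Also $\mathbb E\tau\ge K^2\,\mathbb P(\text{not absorbed})$. So $\mathbb E\tau\ge K^2/2$, and
$$\int|p-p'|\,dB\ge\frac{\mathbb E\tau}{6K(T+1)}\ge\frac1{24K}.$$

Let $B_H$ and $B_H^\ast$ denote $B$ and $B^\ast$ with heights uniform on $(H,H+1)$. For $P\in\mathcal C_H$ and $s\in[\mu/2,\mu]$, put
$$P_s=(1-s)P+sB_H,\qquad P_s^\ast=(1-s)P+sB_H^\ast .$$
Then $\mathrm{mis}(P_s)\le2\varepsilon_0$ and $\mathrm{mis}'(P^\ast_s)\le2\varepsilon_0$. By (6), the rival in either instance has error at least
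$$\frac{\mu}{48K}-2\varepsilon=\frac{\varepsilon K}{576}-2\varepsilon\ge\frac{\varepsilon K}{1152}.$$
As $L$ is not misled at this distance, almost surely
$$D(\Gamma P_s)\ge0\ge D(\Gamma P_s^\ast).\tag{8}$$

**Step 3: contraction.** Let superscripts denote repeated arguments. By (8),
$$0\le\Psi_R(P_s)\le\sum_{i=1}^m\binom mi\mu^i\,\big|\Psi_R(B_H^{\,i},P^{m-i})-\Psi_R((B_H^\ast)^i,P^{m-i})\big|.\tag{9}$$

In the $i$th term, condition on the heights of the $i$ draws from $B_H$ or $B_H^\ast$. Almost surely they are distinct and exceed every height in $P$. Apply Lemma 2 to the $\min(i,k)$ highest draws, once for $\ell_\theta$ and once for $\ell_{\theta'}$. Points of $\mathcal Z$ do not interfere, because they are independent of $(\theta,\theta')$.

The laws of $(p,y)$ and $(p',y)$ are the same under $A$, $B$ and $B^\ast$. So we may replace the law of each of these highest draws by $A$, at a cost of $o(1)$. By dominated convergence over the heights, this cost is uniform in $P\in\mathcal C_H$. In particular, the terms of (9) with $i\le k$ are $o(1)$.

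For $i>k$, there remain $i-k$ arguments equal to $B$, each at a fixed height. Write each of them as
$$B=\frac1b\big((1-b)A+bB\big)-\frac{1-b}b\,A .$$
By (7), both $(1-b)A+bB$ and $A$ belong to $\mathcal C_{H+1}$, as does $P$. Multilinearity and (3) give
$$|\Psi_R(B_H^{\,i},P^{m-i})|\le(2/b)^{i-k}(2e)^mN_{H+1}+o(1).$$
The same bound holds for $B_H^\ast$. Since $\mu/b=K$, our choice of $K$ gives
$$\mu^i(2/b)^{i-k}\le\mu^k(2K)^{m-k}\le2^m\varepsilon^kK^{m+k}\le(2/600)^m .$$
Substituting into (9), we obtain, uniformly in $P\in\mathcal C_H$ and $s\in[\mu/2,\mu]$,
$$0\le\Psi_R(P_s)\le2\,(8e/600)^m\,N_{H+1}+o(1).\tag{10}$$

The map $s\mapsto\Psi_R(P_s)$ is a polynomial of degree at most $m$. By the extremal property of the Chebyshev polynomial $T_m$, its absolute value at $0$ is at most $T_m(3)\le6^m$ times its maximum modulus on $[\mu/2,\mu]$. Its value at $0$ is $\Psi_R(P)$, so
$$N_H\le2\,(48e/600)^m\,N_{H+1}\le\tfrac12N_{H+1}.$$
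The sequence $(N_H)$ is bounded, and therefore $N_H=0$ for every $H$.

**Step 4: contradiction.** By (8) and (10), $\mathbb E|D(\Gamma P_s)|\to0$ for every $P\in\mathcal C_0$ and $s\in[\mu/2,\mu]$. Give $A$ height zero, and put $M=(1-\mu)A+\mu B_0$ and $w=\varepsilon_0/(2m)$. For any $z_1,\dots,z_m\in\mathcal Z$ and $S\subseteq[m]$,
$$M+w\sum_{i\in S}\delta_{z_i}=(1+w|S|)\,P_s,\qquad s=\frac{\mu}{1+w|S|}\in[\mu/2,\mu].$$
Here $P$ is a mixture of $A$ and mass at most $\varepsilon_0$ on $\mathcal Z$, so $P\in\mathcal C_0$. Lemma 1 with $M_R=\Gamma M$ shows that $L$ is trivial, a contradiction. ∎

### A.6 Theorem 2: upper bound

Let $L$ be the loss (1), and let $W(\theta)\ge0$ be its second term. At the truth, only the contamination contributes to $\mathbb E_c[(y-f_{\theta_0})T]$, so $W(\theta_0)\le1$.

Suppose that $L(\theta,c)\le L(\theta_0,c)+1$. Put $\Delta=f_{\theta_0}-f_\theta$ and $\delta=\int|\Delta|\,dp^x$. By (5) and $\varepsilon\le1/2$,
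$$\int\Delta^2\,dp^x\le6\varepsilon,\qquad W(\theta)\le3.\tag{11}$$
We may assume that $\delta\ge8\varepsilon$. Define the probability measure $d\lambda=|\Delta|\,dp^x/\delta$, and let $u$ be the unit vector in the direction of $\theta_0-\theta$. Then $\operatorname{sign}\Delta=\operatorname{sign}(u\cdot x)\ne0$ holds $\lambda$-almost surely.

Call a test *accurate* if $\lambda\{T\ne\operatorname{sign}\Delta\}\le1/4$. Call a $k$-tuple *good* if its family $\mathcal T$ contains an accurate test. We bound the probability of a good tuple by sample compression (Littlestone and Warmuth, 1986).

**Some test fits any sample.** Draw $30d$ points from $\lambda$, and put $\sigma_i=\operatorname{sign}(u\cdot x_i)$. The polyhedron
$$\{w:\sigma_i\,w\cdot x_i\ge1\text{ for all }i\}$$
is non-empty and has $u$ as a recession direction. Choose a signed coordinate vector $e$ with $u\cdot e>0$, and let $w(s)$ be the projection of $se$ onto the polyhedron. Then
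$$|w(s)-se|\le s\sqrt{1-(u\cdot e)^2}+O(1),$$
so $|w(s)|\to\infty$.

Each $w(s)$ is also the projection of $se$ onto the affine set defined by a linearly independent subset of its active constraints. Subsets of size $d$ define only finitely many points. Hence some subset of size at most $k$ occurs for arbitrarily large $s$. The test defined by this subset and $e$ equals $\sigma_i$ at all $30d$ points.

**Good tuples are likely enough.** Given the points that define it, an inaccurate test fits the remaining points with probability at most $(3/4)^{29d}$. There are at most $(30\exp(1))^d\le82^d$ subsets of size at most $k$, and $2d$ choices of $e$. Since $2d\cdot82^d(3/4)^{29d}\le1/2$, the sample contains a good $k$-tuple with probability at least $1/2$. A union bound over its subsets gives
$$\lambda^{\otimes k}(\text{good})\ge2^{-30d-1}.$$
By (11), $\int(d\lambda/dp^x)^2\,dp^x\le6\varepsilon/\delta^2$. The Cauchy–Schwarz inequality now yields
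$$(p^x)^{\otimes k}(\text{good})\ge2^{-60d-2}\Big(\frac{\delta^2}{6\varepsilon}\Big)^k .$$

**Conclusion.** An accurate test satisfies $\mathbb E_c[(y-f_\theta)T]\ge(1-\varepsilon)\delta/2-\varepsilon\ge\delta/8$. The covariate marginal of $c$ is at least $p^x/2$. All terms of $W$ are non-negative because $m-k$ is even. Therefore
$$3\ge W(\theta)\ge\frac{2^{-k}\,2^{-60d-2}}{2d\cdot3^k}\Big(\frac{\delta^2}{6\varepsilon}\Big)^k\Big(\frac{\delta}{8\varepsilon}\Big)^{m-k}.$$
Since $m+k\ge d$, this gives $\delta^{m+k}\le C^{m+k}\varepsilon^m$ for an absolute constant $C\geq 8$. ∎

### A.7 Corollary 1

For small $\varepsilon$, Theorem 1 rules out $m\le d$. For $m>d$, the inequality $\rho_m\le\kappa\varepsilon$ and Theorem 2 give $\varepsilon^{-k/(m+k)}\le\kappa/a$. Hence
$$2m\ge m+k\ge\frac{k\log(1/\varepsilon)}{\log(\kappa/a)} .$$
Conversely, take the least $m\ge\max\{d+1,\,k\log(1/\varepsilon)\}$ with $m-d$ odd. Then $\varepsilon^{-k/(m+k)}\le3$, so $\rho_m\le3C\varepsilon\le\kappa\varepsilon$. ∎
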